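# Arbitrarily slow relaxation without fine-tuned weights in networks with sparse binary gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gated recurrent networks can hold continuous memories without fine-tuning, through the mechanism that Can and Krishnamurthy call frozen stabilisation. Their simulations show heavy-tailed relaxation times, and they leave the form of the tail open. We determine how heavy it can be made. We use their network equation with binary gates and one wiring condition: twelve of the gates each read only three neurons. A finite network with bounded activity can then run any given program, for unlimited time, on an open set of weights. Hence the tail can be made heavier than any prescribed computable rate, while almost every state in a polytope of initial conditions relaxes to a stable memory manifold. For rational parameters, almost sure relaxation permits nothing slower. If some trajectories may fail to settle, a single open family has finite relaxation times whose tail is heavier than every computable rate. So does the average over Gaussian networks of sufficiently large fixed size with randomly diluted gate weights. Fully connected gates are not covered.

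**Teaser.** A network with binary gates can count exactly and without limit, although none of its synapses has a precise strength.

## I. Introduction

Long timescales in a neural circuit usually depend on precise parameters. A line attractor, for example, is lost when its feedback changes slightly [1]. Building on a theory of gated networks [2], Can and Krishnamurthy [3] proposed a way around this. Gates freeze some neurons, the frozen neurons stabilise the others, and the network settles on a sheet of fixed points that survives changes in the weights. They found numerically that the time to settle after a random kick is broadly distributed, and left open whether its tail is a power law.

We ask how far this range of timescales can be extended without fine-tuning. The slowest transients known in dynamics come from systems that compute, such as smooth maps [4], recurrent networks [5] and piecewise constant flows [6]. These constructions use exact parameters, because the operation that reads a digit must undo the one that wrote it. The nearest relative of a frozen neuron is the stopwatch of hybrid automata. It too gives unbounded computation, using clocks that run at exactly equal rates [7].

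Some simulations tolerate errors. They use an unbounded state space [8], or they allow perturbations of the trajectories or encodings of a fixed system [9,10]. With bounded states and noise in every variable, a network is no stronger than a finite automaton [11,12]. Moore conjectured that universal computation in finite dimensions is never stable or generic [13].

We show that frozen stabilisation allows unbounded computation with bounded activity when only the wiring is fixed. Every synapse that is present may be perturbed independently. We know of no earlier neural network with these properties. The results on relaxation times follow from this construction.

## II. Relaxation in a gated recurrent network

### A. The model

The gated network of [3], in the binary limit, is

$$\dot h_i=\sigma_i\,G_i(\mathbf h),\qquad \mathbf G(\mathbf h)=-\mathbf h+J\tanh(g\mathbf h),\qquad \mathbf h\in\mathbb R^N. \tag{1}$$

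Neuron $i$ is open ($\sigma_i=1$) if $(W\mathbf h)_i>0$ and frozen ($\sigma_i=0$) if $(W\mathbf h)_i<0$. On the boundary we allow any $\sigma_i\in[0,1]$. A solution is an absolutely continuous path that satisfies (1) almost everywhere. Solutions exist from every state [14] and are bounded. They need not be unique, and our construction works for all of them.

The continuous function

$$R(\mathbf h)=\max_i\,\min\big\{\max((W\mathbf h)_i,0),\ |G_i(\mathbf h)|\big\}$$

vanishes exactly at fixed points and bounds the speed from below. Fix a tolerance $0<\epsilon_0\le 1/2$. The *relaxation time* is $T_R=\inf\{t:R(\mathbf h(t))<\epsilon_0\}$. If there are several solutions, we take the supremum over them.

A fixed point lies on a *stable sheet* if no gate is on its boundary and all eigenvalues of the Jacobian of the open neurons have negative real part. The nearby fixed points then form a memory manifold, with the frozen neurons as coordinates.

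### B. Robust families

We single out a bias neuron $h_0$ and two groups of six neurons, called *counters*. Each counter has a ring $y_1,\dots,y_5$ and a detector $x$. The wiring condition is:

- the gate of $y_i$ reads only $y_i$, $y_{i-1}$ and $h_0$, where $y_0=y_5$;
- the gate of $x$ reads only $x$, $y_5$ and $h_0$.

The other rows of $W$, and all of $J$, are unrestricted. A *robust family* is a nonempty open subset of the linear space of pairs $(J,W)$ with this wiring.

## III. Frozen stabilisation as a mechanism for exact computation

### A. A counter that calibrates itself

A neuron driven towards its gate boundary stops exactly there, however imprecise the drive. Its final value is therefore an affine copy of the neuron that its gate reads. Passing a value around the ring applies an increasing contraction $F$. The slope and fixed point of $F$ depend on the weights, but they are the same on every turn.

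To store an integer $n$, the ring starts from a value $s_w\approx3/8$ and makes $n$ turns. The detector then freezes at a copy of the result. To read the integer, the ring restarts from $s_r\approx1/4$ and turns until the detector's gate reopens. Since $F(s_w)<s_r<s_w$, monotonicity gives

$$F^{n}(s_r)<F^{n}(s_w)<F^{n-1}(s_r)\qquad\text{for every }n\ge1. \tag{2}$$

The gate therefore reopens on exactly the $n$th turn. No operation has to be inverted, and errors in the weights cancel because the same gates write and read. Cancelling an offset by reusing a comparator is familiar in electronics as auto-zeroing [15].

### B. Running a program

A *program* is a finite list of instructions acting on a positive integer. An instruction may multiply by a prime, or test divisibility by a prime and branch, dividing when possible, or halt. The exponents of the primes act as registers. Minsky proved that such programs can simulate any Turing machine, with the input held in the exponent of 2 [16].

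**Theorem 1.** *For every program there is an $N_0$ such that, for all $N\ge N_0$ and $g>0$, there is a robust family with the following property. Each of its networks has a bounded open polytope $B$ of initial states. Up to a null set, $B$ is a disjoint union of open sets $B_1,B_2,\dots$ with*

$$\operatorname{vol}B_n\ge33^{-n}\operatorname{vol}B .$$

*If the program halts on input $n$ after $\tau$ instructions, then $\tau\le T_R<\infty$ on $B_n$, and every solution from $B_n$ converges to a point of a stable sheet. If it does not halt, then $T_R=\infty$ on $B_n$.*

The permitted error in the weights depends on neither the input nor the running time. The proof also shows that the same instructions are executed when an arbitrary small time-dependent noise is added to $\mathbf G$. This is compatible with [11,12], because such noise does not move a frozen neuron.

## IV. Heavy tails without fine-tuning

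### A. Networks that relax almost surely

A *rate* is a computable nonincreasing sequence of positive rationals $\psi(t)$, $t\in\mathbb N$, that tends to zero. Rates can decay like a power of $t$, like $1/\log t$, or like the reciprocal of the inverse Ackermann function.

**Theorem 2.**

*(a) For every rate $\psi$ and every $g>0$, there is a robust family in which each network has a bounded open polytope $B$ with the following properties. Almost every state in $B$ converges to a stable sheet. For a uniform initial state in $B$,*

$$\mathbb P(T_R>t)\ge\psi(t)\quad\text{for all large }t.$$

*(b) Conversely, let $J,W,g,\epsilon_0$ be rational, with any wiring. Let the initial state be uniform in a bounded open polytope with rational vertices. If $T_R<\infty$ almost surely, then $\mathbb P(T_R>t)\le\psi(t)$ for some rate $\psi$ and all $t$.*

The families in (a) contain rational weights, and for these $B$ has rational vertices. Part (b) therefore shows that (a) is best possible among networks with rational parameters.

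### B. Tails beyond every rate

We now follow the protocol of [3]. The network starts at a chosen state, such as a fixed point, and receives an independent isotropic Gaussian kick of any positive variance. We count only finite relaxation times, so trajectories that never settle contribute nothing.

**Theorem 3.** *There is an $N_0$ such that, for all $N\ge N_0$ and $g>0$, the statement*

$$\text{for every rate }\psi,\qquad \mathbb P(t<T_R<\infty)\ge\psi(t)\quad\text{for all large }t \tag{3}$$

*holds in both of the following settings.*

*(a) The network is any member of one fixed robust family.*

*(b) The probability includes an average over networks. The entries of $J$ and $W$ are independent $\mathcal N(0,1/N)$ variables, and each entry of $W$ is then deleted independently with a fixed probability in $(0,1)$. The state before the kick may depend measurably on the weights.*

Thus, with any amount of dilution, the ensemble-averaged tail is heavier than every power law.

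## V. Discussion

Frozen stabilisation was proposed as a way to keep a continuous variable despite imprecise weights. We have shown that it can also keep and update an unbounded integer. Under our wiring condition, robustness to the weights therefore imposes no particular form of decay on relaxation times. The step from computation to slow tails is the classical busy beaver argument [17]. The new ingredient is a counter that is exact on an open set of weights.

The results have three limits. First, the gates must be binary. A sigmoid never vanishes, so at finite steepness the stored values leak.

Second, the absent inputs of twelve gates must stay absent. For this reason, and because (1) is discontinuous, we do not refute Moore's conjecture. Whether (3) holds for the fully connected ensemble of [3] remains open.

Third, our networks are designed, and have very small probability in the diluted ensemble. Theorem 3(b) concerns the far tail at fixed $N$. It does not describe a typical network or the times reached in simulations.

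## VI. Materials and methods

**Counter:** Appendix A proves that writing and reading are exact.

**Controller:** Appendix B builds a network of permanently open neurons that issues the commands. Finite-state control by such networks is known (see [18]). We give a direct proof because we need bounds on the transitions.

**Full network:** Appendix C proves Theorem 1.

**Tails:** Appendix D proves Theorems 2 and 3. The proof of Theorem 2(b) uses the exhaustive-search idea of Collins and Graça [19].

## Appendix A: Analysis of the counter

### 1. Gates and commands

Neuron $y_i$ is open when it exceeds its *threshold* $f_i(y_{i-1})$. The detector is open when it exceeds $f_6(y_5)$. The nominal thresholds are

$$f_1(s)=f_4(s)=f_5(s)=f_6(s)=s/2,\qquad f_2(s)=f_3(s)=-s/2 .$$

Put $\delta=10^{-3}$. We assume only that each $f_i$ is a fixed affine map whose slope and offset are within $\delta$ of these. All counter variables will stay in $[-1-2\delta,1+2\delta]$, so all thresholds lie in $[-0.51,0.51]$.

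The composition $F=f_4f_3f_2f_1f_5$ has slope $\lambda\in(1/33,1/31)$. Let $s_*$ be its fixed point, and put $x_*=f_6f_5(s_*)$. The numbers $s_*$, $f_5(s_*)$ and $x_*$ have modulus below $3\delta$. For $s>s_*$ we have $s_*<F(s)<s$.

Each counter neuron obeys $\dot y=\sigma\,(I(t)-y)$ and has a *target* in

$$\mathcal L=\{-1,\,-\tfrac14,\,-\tfrac1{16},\,\tfrac12,\,\tfrac34,\,1\}.$$

A *command* changes at most one target. During its transition period, the input $I$ of that neuron stays within $\delta$ of the interval between the old and new targets. All other inputs stay within $\delta$ of their targets. A holding period of length at least 50 follows, during which every input is within $\delta$ of its target.

We write $y\to c$ for the command that sets the target to $c$, and abbreviate $c=1$ and $c=-1$ by $y{\uparrow}$ and $y{\downarrow}$. A neuron is *near* a value if it is within $2\delta$ of it. A neuron near its target stays near until the target changes. It is *high* if it has target 1 and is near 1.

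We use four facts about a neuron with threshold $b(t)$ and present value $v$.

- **Follow.** While its gate stays open, it comes near its target within 10 time units of the holding period.
- **Hold.** If $b(t)>v$ throughout, it is constant. If $b(t)\ge v$ throughout, then $y\ge v$, because $\dot y=0$ whenever $y<v$. If in addition the input stays below $v$, it is constant.
- **Copy.** Suppose $b$ is constant and a high neuron receives $y{\downarrow}$. It stays at or above $b$, reaches $b$ within 10 time units of the holding period, and remains there.
- **Release.** Suppose its input is within $\delta$ of 1. It cannot decrease while below $1-\delta$. If also $b(t)<v$ from now on, it becomes high within 10 time units.

### 2. Three routines

The ring is *blank* if all five neurons are high. It *carries* $s\in(s_*,0.4]$ if $y_1,y_2,y_3$ are high, while $y_4=s$ and $y_5=f_5(s)$ both have target $-1$. By Hold, either condition persists while the targets are unchanged.

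| Routine | Commands, in order |
|---|---|
| Load($c$), $c\in\{\frac14,\frac38\}$ | $y_3\to2c,\ y_4{\downarrow},\ y_3{\uparrow},\ y_5{\downarrow}$ |
| Tick | $y_4{\uparrow},\ y_1{\downarrow},\ y_2{\downarrow},\ y_3{\downarrow},\ y_5{\uparrow},\ y_4{\downarrow},\ y_3{\uparrow},\ y_2{\uparrow},\ y_1{\uparrow},\ y_5{\downarrow}$ |
| Clear | $y_5{\uparrow},\ y_4{\uparrow},\ y_3\to-\frac14,\ y_4\to-\frac1{16},\ y_4{\uparrow},\ y_3{\uparrow}$ |

**Lemma 1.**

*(i) Load($c$) takes a blank ring to one carrying some $s$ with $|s-c|\le3\delta$. Throughout, $y_5\ge f_5(s)$.*

*(ii) Tick takes a ring carrying $s$ to one carrying $s'=F(s)$. Throughout, $y_5\ge f_5(s')$, with equality for at least the last 40 time units.*

*(iii) Clear takes a ring carrying $s$ to a blank ring. Throughout, $y_5\ge f_5(s)$.*

*Proof.* (i) Since $y_2$ is high, the threshold of $y_3$ is below $-0.49$, so $y_3$ follows its targets. During the second command, the threshold of $y_4$ lies in $[c-3\delta,c+3\delta]$. Thus $y_4$ descends into this interval and cannot pass below it. The third command keeps the threshold at or above $c-3\delta$ and finally raises it above $0.49$. This freezes $y_4$ at some $s$ in the interval. The last command copies $f_5(s)$.

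(ii) Put

$$v_5=f_5(s),\quad v_1=f_1(v_5),\quad v_2=f_2(v_1),\quad v_3=f_3(v_2).$$

These have modulus below $0.21$, and $f_4(v_3)=s'<s$.

*Commands 1–3.* Neuron $y_4$ stays frozen because $y_3$ is high, so $y_5$ holds. Then $y_1$ copies $v_1$, and $y_2$ copies $v_2$.

*Command 4.* Since $y_4$ has target 1, it stays at or above $s$. As $f_5$ is increasing, $y_5$ holds, and hence so do $y_1$ and $y_2$. Thus $y_3$ copies $v_3$. The threshold of $y_4$ is then $s'<s$, so $y_4$ becomes high.

*Commands 5–6.* During command 5, $y_5$ is frozen because $y_4$ is high. During command 6 it has target 1, so $y_5\ge v_5$. Hence $y_1,y_2,y_3$ hold, and $y_4$ copies $s'$. The threshold of $y_5$ is then $f_5(s')<v_5$, so $y_5$ becomes high.

*Commands 7–9.* Now $y_1$ is frozen. During command 7, $y_2$ holds, so $y_3\ge v_3$ by Hold. This bound persists because $y_3$ then has target 1. In the same way, $y_2\ge v_2$ during and after command 8. These two neurons may leave their boundaries early, but $y_3\ge v_3$ ensures that $y_4$ holds at $s'$ for the rest of the routine.

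*Command 10.* Neuron $y_5$ copies $f_5(s')$. The threshold of $y_1$ is then below $v_1$, so $y_1$ becomes high. This puts the threshold of $y_2$ below $-0.49$ and releases it. Likewise $y_2$ releases $y_3$. The four events take at most 40 time units of the holding period.

(iii) During the first command $y_4$ is frozen, so $y_5\ge f_5(s)$. The bound persists because $y_5$ then has target 1. Neurons $y_1$ and $y_2$ stay high, so $y_3$ follows its targets.

The third command lowers the threshold of $y_4$ below $-0.12$, which releases $y_4$. That neuron then follows commands 4 and 5 with its gate open. Command 4 lowers the threshold of $y_5$ below $-0.02<f_5(s)$, which releases $y_5$. After command 6 the ring is blank. ∎

### 3. Writing and reading

Define

$$\theta_k(s)=f_6f_5F^k(s)=x_*+\lambda^k\big(\theta_0(s)-x_*\big). \tag{A1}$$

To *write* $n\ge1$, start with a blank ring and a high detector. Perform Load($\frac38$), then $n$ Ticks, then $x{\downarrow}$, Clear and $x{\uparrow}$.

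To *read*, perform Load($\frac14$), repeat Tick until the detector is high, and then Clear.

**Lemma 2.** *Suppose a read loads $s$, and the detector has target 1 and satisfies*

$$\theta_n(s)<x<\theta_{n-1}(s). \tag{A2}$$

*Then $x$ is constant and below $0.1$ through Tick $n-1$, and is high after Tick $n$. Condition (A2) holds for any read that follows a write of $n$.*

*Proof.* By Lemma 1, the detector's threshold is at least $\theta_{n-1}(s)>x$ through Tick $n-1$. So $x$ is constant, and $x<\theta_0(s)<0.1$. For the last 40 time units of Tick $n$, the threshold equals $\theta_n(s)<x$, and Release applies.

In a write that loads $s_w$, the detector copies $\theta_n(s_w)$. It holds during Clear by Lemma 1(iii), and is frozen once the ring is blank. If the next read loads $s_r$, then $F(s_w)<0.02<s_r<s_w$. Applying $f_6f_5$ to (2) gives (A2). ∎

Pauses between routines do not affect either lemma. We may therefore interleave the routines of the two counters.

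## Appendix B: Analysis of the controller

### 1. The flow chart

Between instructions, the first counter stores the program's integer. We implement an instruction by two transfers.

1. Read the first counter while writing the second, Tick for Tick. Keep the number of Ticks modulo the relevant prime $p$ in the finite control.
2. Read the second counter while writing the first. Make $p$ writing Ticks per reading Tick to multiply, one per $p$ to divide, or one for one to leave the integer unchanged.

We prefix the program with one round trip that changes nothing.

This gives a finite directed graph. Each node $q$ has a target vector $c(q)\in\mathcal L^{12}$, and adjacent vectors differ in at most one entry. A halting node has no successor. A *test* has two, selected by whether a specified detector is high or below $0.1$. Other nodes have one successor.

By inserting idle nodes, we arrange that there are no cycles of length at most three. We also arrange that a test has the same targets as its predecessor and its successors, and that those successors have no other predecessor. Tests occur only between routines.

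### 2. The neurons

The bias neuron has nominal value 1 and gate argument $-h_0$. It stays frozen and supplies constant inputs through $J$. Controller neurons have gate argument $h_0$ and stay open.

Write the state of a controller neuron as $h=Ku$, and its activity as $a=\frac12(1+\tanh gKu)$. Any equation $\dot u=-u+I$, with $I$ affine in the outputs of the neurons, has the form (1). We use three kinds of controller neuron.

**Sensors.** Each detector has a sensor with input $\kappa(\tanh gx-\tanh(g/2))$. Choose $\kappa$ so that this is at least 1 for $x\ge0.9$ and at most $-1$ for $x\le0.1$.

**Latches.** Each node $q$ has a latch with input

$$I_q=1-M+M\sum_{p\to q}a_p+2Ma_q-6M\sum_{q\to r}a_r-Mb_q . \tag{B1}$$

Here $b_q=0$ unless $q$ follows a test. In that case $b_q$ is the sensor's activity or its complement, whichever is close to 0 when $q$ is the correct branch.

**Outputs.** For each counter neuron $i$ and each pair of consecutive levels $l<l'$ in $\mathcal L$, an output neuron has input

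$$-1+2\sum_{q:\,c_i(q)\ge l'}a_q .$$

Call its activity $a_{i,l'}$. Counter neuron $i$ receives the input $-1+\sum(l'-l)\,a_{i,l'}$, summed over these pairs.

Choose a large integer $M$, depending on $g$, and put $\varepsilon=1/(200M)$. Call a controller neuron *on* if $u\ge\varepsilon$ and *off* if $u\le-\varepsilon$. Next choose a large integer $K$. Finally choose a small rational $\rho$ that bounds the perturbations of the weights, $|h_0-1|$, and any noise in $\mathbf G$.

Trajectories from a fixed bounded set stay in a fixed box. These choices therefore ensure the following.

- The bias neuron is frozen, and the controller gate arguments exceed $1/2$.
- The counter thresholds satisfy the assumptions of Appendix A.
- We may use the nominal weights and treat on and off activities as 1 and 0. The resulting error is at most $0.1$ in each controller input and at most $\delta$ in each counter input.

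### 3. One step of the controller

Say that $q$ is *entered from* $p$ when $u_q\ge\varepsilon$, both $u_p$ and $u_q$ are at most $4M$, and every other latch is at most $-M/2$. For the starting node, omit $p$.

**Lemma 3.** *Suppose the starting node is entered and the counters are in the condition prescribed there. Suppose also that the outputs and sensors are correctly on or off and lie in $[-4,4]$. Then the nodes are entered in the order of the flow chart, and the counters receive valid commands. Each non-halting node lasts between $\ln(M/3)$ and a fixed upper bound, and $R\ge1/2$ during it.*

*Proof.* We argue by induction along the chart. Let $q$ be entered from $p$ at time $t_0$, and let $r$ be its correct successor. Let $t_1$ be the first later time at which a latch other than $p$ or $q$ reaches $-\varepsilon$.

On $[t_0,t_1]$, equation (B1) gives $I_q\ge0.9$ and $I_p\le-4M$. So $q$ stays on, and after one time unit $u_q\ge1/2$ and $u_p\le-M$.

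Outputs on which $c(p)$ and $c(q)$ agree keep their state. The others switch within four time units. The input of the addressed counter neuron therefore stays between its two targets, up to $\delta$, as a command requires. If $p$ or $q$ is a test, no target changes and the relevant sensor stays correct.

Every latch other than $p,q,r$ has input at most $1.1-M$. This includes an incorrect branch, for which $b=1$. The input of $r$ lies in $[0.9,1.1]$. Hence $r$ is the latch that reaches $-\varepsilon$, and $t_1-t_0$ lies between $\ln(M/3)$ and a fixed bound.

For large $M$, this leaves time for the outputs to switch, for a holding period of 50, and for the sensors to settle. At $t_1$, all latches other than $q$ and $r$ are below $-3M/4$.

While $q$ stays on and these other latches stay off, $I_r\ge0.9$. So $u_r$ reaches $\varepsilon$ within a further time $3\varepsilon$. In that time $u_q$ falls by at most $36M\varepsilon<1/4$, and the other latches remain below $-M/2$. Outputs on which $c(q)$ and $c(r)$ agree keep their state.

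At most two latches are ever not off. So all latches stay below $4M$, and all outputs stay in $[-4,4]$. Thus $r$ is entered from $q$.

From $t_0$ until that moment, $\dot u_r\ge0.9-\varepsilon$ and the gate argument of $r$ exceeds $1/2$. Hence $R\ge1/2$. ∎

## Appendix C: Proof of Theorem 1

Take the network of Appendices A and B, whose size $N_0$ depends only on the program. Pad it to size $N$ with permanently open neurons whose nominal rows and columns in $J$ are zero. The robust family is its $\rho$-neighbourhood among networks with the prescribed wiring.

### 1. Initial states

Start the chart just before the last command of its first Load. Define $B$ by the following strict inequalities.

- In the first counter, $y_4=s$ is within $\delta$ of $1/4$, and $x_*<x<1/20$.
- The other ten counter neurons are within $\delta$ of 1.
- Each controller variable $u$ is within $0.1$ of its starting value. This is 1 for the first latch, $-M$ for the other latches, and $\pm1$ as appropriate for outputs and sensors.
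- The bias neuron is within $\rho$ of 1, and the padding neurons lie in $(-1,1)$.

For fixed weights, $x_*$ is linear in $h_0$. So $B$ is a bounded open polytope, with rational vertices when $W$ is rational.

Let $B_n$ be the part of $B$ on which (A2) holds. We have $\theta_1(s)<0.006$ and $\theta_0(s)>1/20$, and $\theta_n(s)$ decreases to $x_*$. The sets $B_n$ therefore cover $B$ apart from countably many hyperplanes.

Fix all coordinates except $x$. By (A1), for $n\ge2$ the fraction of the $x$-interval that lies in $B_n$ is

$$(1-\lambda)\lambda^{n-1}\,\frac{\theta_0(s)-x_*}{1/20-x_*}\ \ge\ 33^{-n}.$$

For $n=1$ it exceeds $1/2$. This proves the volume bound.

By Lemmas 1–3, every solution from $B_n$ executes the program on input $n$. Each instruction takes at least one time unit, and $R\ge1/2$ until a halting node is entered. This proves the lower bounds on $T_R$.

### 2. Convergence after halting

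At a halting node, the estimates in Lemma 3 apply with $t_1=\infty$. After a bounded time, every controller variable has $|u|\ge1/2$ and a fixed sign. Both rings are blank, one detector is high and the other is frozen. All gate arguments are now bounded away from zero.

The open neurons obey a smooth equation with Jacobian $-\mathbb I+A$. The entries in the controller columns of $A$ are $O(Ke^{-gK})$. The entry from a detector to its sensor is $O(K)$, and all remaining entries are $O(\rho)$.

Use the maximum norm in which controller coordinates are divided by $K^2$. For large $K$ and small $\rho$, we have $\|A\|\le1/2$ in this norm. The velocity $\mathbf v$ satisfies $\dot{\mathbf v}=(-\mathbb I+A)\mathbf v$, so it decays at least as fast as $e^{-t/2}$.

The solution therefore converges. At its limit, the eigenvalues of the open block lie within $1/2$ of $-1$, so the limit is on a stable sheet. All time bounds are uniform over solutions from $B_n$, which gives $T_R<\infty$. ∎

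## Appendix D: Tails of the relaxation time

Given a rate $\psi$, let $t_m$ be the least $t$ with $\psi(t)\le34^{-2^m}$. This sequence is computable, nondecreasing and unbounded.

### 1. Proof of Theorem 2(a)

Choose a program that keeps the exponent $m$ of 2 in its input and clears its other registers. It then computes $t_{m+1}$, counts down from that value, and halts. Primes that the program does not mention have no effect, so it halts on every positive integer.

By Theorem 1, almost every state in $B$ converges to a stable sheet. For $t_m\le t<t_{m+1}$,

$$\mathbb P(T_R>t)\ge\mathbb P(B_{2^m})\ge33^{-2^m}\ge\psi(t).\qquad ∎$$

### 2. Proof of Theorem 2(b)

Solutions from the polytope stay in a known box. On this box, $\mathbf G$, $W\mathbf h$ and $R$ have computable bounds and Lipschitz constants.

Fix an integer $t$ and a closed rational cube $Q$ in the polytope. Call $(Q,t)$ *good* if every solution from $Q$ has $R<\epsilon_0$ at some time in $[0,t]$. We show that the good pairs can be listed by an algorithm.

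Suppose a solution violates this condition. Sample it at times $j/k$ and round to the grid $k^{-2}\mathbb Z^N$. For a computable constant $C$, the resulting polygonal path has three properties, even if $\mathbf G$ and $R$ are replaced by rational approximations of accuracy $1/k$.

1. It starts within $C/k$ of $Q$.
2. On a segment with initial vertex $v$, each component of its slope is within $C/k$ of $\sigma_iG_i(v)$ for some $\sigma_i\in[0,1]$. Here $\sigma_i=1$ if $(Wv)_i>C/k$, and $\sigma_i=0$ if $(Wv)_i<-C/k$.
3. At every vertex, $R\ge\epsilon_0-C/k$.

For each $k$, a finite search decides whether the box contains such a path.

Conversely, suppose such paths exist for every $k$. Along a subsequence, they converge uniformly and their gate values converge weakly. The limit solves (1), starts in $Q$, and has $R\ge\epsilon_0$ on $[0,t]$. Thus $(Q,t)$ is good exactly when the search fails for some $k$, and the good pairs can be listed.

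The same compactness argument, applied to solutions from shrinking cubes, shows that every state with $T_R<t$ lies inside a cube $Q$ with $(Q,t)$ good. By hypothesis, the listed cubes cover almost all of the polytope.

Given $m\ge1$, list good pairs until their cubes cover a fraction greater than $1-2^{-m}$. Let $\tau_m$ be an integer larger than all times listed and than $\tau_{m-1}$, with $\tau_0=0$. Setting $\psi(t)=2^{-m}$ for $\tau_m\le t<\tau_{m+1}$ gives the required rate. ∎

### 3. Proof of Theorem 3

List the two-symbol Turing machines in order of their number of states. Choose a program that, on input $2^m$, simulates the $m$th machine on a blank tape, using at least one instruction per step. Apply Theorem 1 to it.

In (a), the Gaussian density is bounded below on $B$. The initial state therefore lies in $B_n$ with probability at least $c\,33^{-n}$, where $c>0$ does not depend on $n$.

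In (b), there is positive probability that exactly the forbidden entries of $W$ are deleted and that the remaining weights lie in the robust family. Averaging the previous bound over this event gives a bound of the same form.

Let $S(m)$ be the longest halting time among the first $m$ machines. Radó proved that the longest halting time of a $k$-state machine exceeds any given computable function of $k$ for all large $k$ [17]. Let $\nu(k)$ be the number of machines with at most $k$ states. For large $k$ and $\nu(k)\le m<\nu(k+1)$, his theorem gives

$$S(m)>t_{\nu(k+1)}\ge t_{m+1}.$$

Now let $t_m\le t<t_{m+1}$ with $m$ large. Some input $2^j$ with $j\le m$ halts after more than $t$ instructions. Hence

$$\mathbb P(t<T_R<\infty)\ \ge\ c\,33^{-2^m}\ \ge\ 34^{-2^m}\ \ge\ \psi(t).\qquad ∎$$

## References

1. H. S. Seung, Proc. Natl. Acad. Sci. USA **93**, 13339 (1996).
2. K. Krishnamurthy, T. Can and D. J. Schwab, *Theory of gating in recurrent neural networks*, Phys. Rev. X **12**, 011011 (2022).
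3. T. Can and K. Krishnamurthy, *Emergence of robust memory manifolds*, arXiv:2109.03879.
4. C. Moore, Phys. Rev. Lett. **64**, 2354 (1990).
5. H. T. Siegelmann and E. D. Sontag, J. Comput. Syst. Sci. **50**, 132 (1995).
6. E. Asarin, O. Maler and A. Pnueli, Theor. Comput. Sci. **138**, 35 (1995).
7. T. A. Henzinger, P. W. Kopke, A. Puri and P. Varaiya, J. Comput. Syst. Sci. **57**, 94 (1998).
8. D. S. Graça, M. L. Campagnolo and J. Buescu, Adv. Appl. Math. **40**, 330 (2008).
9. T. A. Henzinger and J.-F. Raskin, *Robust undecidability of timed and hybrid systems*, HSCC (2000).
10. J. Cotler and S. Rezchikov, *Computational dynamical systems*, FOCS (2024).
11. M. Casey, Neural Comput. **8**, 1135 (1996).
12. W. Maass and P. Orponen, Neural Comput. **10**, 1071 (1998).
13. C. Moore, *Finite-dimensional analog computers: flows, maps, and recurrent neural networks*, in *Unconventional Models of Computation* (Springer, 1998).
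14. A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides* (Kluwer, 1988).
15. C. C. Enz and G. C. Temes, Proc. IEEE **84**, 1584 (1996).
16. M. Minsky, *Computation: Finite and Infinite Machines* (Prentice-Hall, 1967).
17. T. Radó, Bell Syst. Tech. J. **41**, 877 (1962).
18. P. Ashwin and C. Postlethwaite, Biol. Cybern. **115**, 519 (2021).
19. P. Collins and D. S. Graça, J. Univers. Comput. Sci. **15**, 1162 (2009).
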